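\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}{Proposition}[section]
\numberwithin{equation}{section}
\DeclareMathOperator{\dv}{div}
\DeclareMathOperator{\curl}{curl}
\def\cA{{\cal A}}
\def\cH{{\cal H}}
\def\cL{{\cal L}}
\def\cN{{\cal N}}
\def\cO{{\cal O}}
\def\R{{\mathbb R}}
\def\e{\varepsilon}

\begin{document}

\title{Stability of the Mindlin--Timoshenko Plate with One Degenerate Local Kelvin--Voigt Damping:\\ The Role of Double Normals}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study a smooth clamped Mindlin--Timoshenko plate whose transverse shear and dilatational wave speeds differ. Kelvin--Voigt damping acts on the shear force alone. Its coefficient is positive near the whole boundary and may vanish on a smooth interior region, like the power $\alpha\ge0$ of the distance to that region. For $\alpha\ge1$ we prove that the semigroup is exponentially stable if and only if the plate contains no segment perpendicular to the boundary at both ends. Plates without such a segment exist. For all $\alpha\ge0$, solutions with data in the domain of the generator decay at least like $t^{-2/3}$ on every plate, and at least like $t^{-1}$ on a generic plate. A fully damped disc and non-circular ellipses show that these two rates are optimal.
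\end{abstract}

\section{Introduction}

Let $\Omega\subset\R^2$ be a bounded connected open set with $C^\infty$ boundary $\Gamma$. This paper concerns the Mindlin--Timoshenko plate with one Kelvin--Voigt damping,
\begin{equation}\label{system}
\left\{\begin{array}{ll}
\rho_1w_{tt}-\dv\big[\kappa(\nabla w+\phi)+D(\nabla w+\phi)_t\big]=0&\mbox{in }\Omega\times\R^+,\\[1mm]
\rho_2\phi_{tt}-\cL\phi+\kappa(\nabla w+\phi)+D(\nabla w+\phi)_t=0&\mbox{in }\Omega\times\R^+,\\[1mm]
w=0,\quad\phi=0&\mbox{on }\Gamma\times\R^+,\\[1mm]
(w,\phi,w_t,\phi_t)|_{t=0}=U_0&\mbox{in }\Omega.
\end{array}\right.
\end{equation}
Here $w$ is the deflection, $\phi=(\phi_1,\phi_2)$ is the rotation, and $\cL=\mu\Delta+(\lambda+\mu)\nabla\dv$. The constants $\rho_1,\rho_2,\kappa,\mu,\lambda+\mu$ are positive, and
\begin{equation}\label{H1}\tag{H1}
\kappa/\rho_1\ne(\lambda+2\mu)/\rho_2 .
\end{equation}
A homogeneous isotropic plate with shear correction factor at most one satisfies \eqref{H1}, since then $\kappa/\rho_1\le\mu/\rho_2$. Let $Z\subset\Omega$ be the closure of a smooth open set and $\sigma(x)={\rm dist}(x,Z)$. The coefficient $D$ is measurable and, for some $\alpha\ge0$,
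\begin{equation}\label{H2}\tag{H2}
D=0\ \mbox{ on }Z,\qquad c\,\sigma^\alpha\le D\le C\sigma^\alpha\ \mbox{ on }\Omega\setminus Z.
\end{equation}
Global damping is allowed: if $Z=\emptyset$, we set $\sigma\equiv1$ and $\alpha=1$. The energy
\begin{equation}\label{energy}
E(t)=\frac12\int_\Omega\big(\kappa|\nabla w+\phi|^2+\mu|\nabla\phi|^2+(\lambda+\mu)|\dv\phi|^2+\rho_1|w_t|^2+\rho_2|\phi_t|^2\big)dx
\end{equation}
satisfies $E'(t)=-\int_\Omega D|\nabla w_t+\phi_t|^2dx$. All decay rates below refer to $E^{1/2}$.

The one-dimensional version of \eqref{system} is the Timoshenko beam. When both of its stresses are damped, the decay rate depends on the order of vanishing of the coefficients \cite{LZ18}. With a single Kelvin--Voigt damping, the rate $t^{-1/2}$ was obtained for global damping in \cite{MR}, for local discontinuous damping in \cite{WG}, and for weakly degenerate damping ($\alpha<1$) by R.~Liu and Q.~Zhang \cite{LZ}. The last paper, which is our starting point, gets the same rate for shear and for bending damping. It asks whether this rate is optimal and what happens for $\alpha\ge1$.

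For plates, damping only the rotation equations is known to be weak. Friction on these equations does not give exponential stability, whatever the wave speeds \cite{FS}. Global Kelvin--Voigt damping of the bending moments gives only polynomial decay \cite{JMR}. For the scalar wave equation with local Kelvin--Voigt damping, under geometric control conditions, the decay is exponential for suitably smooth coefficients \cite{LR} and has the optimal rate $t^{-1}$ for coefficients with a jump \cite{BS}.

We take up the two questions of \cite{LZ} for the plate with shear damping. The answers depend on a feature that the beam cannot display. A \emph{double normal} of $\Omega$ is a segment of positive length, contained in $\overline\Omega$, that meets $\Gamma$ perpendicularly at both endpoints. It may touch $\Gamma$ in between. Under \eqref{H1}--\eqref{H2} we prove the following.
\begin{itemize}
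\item For $\alpha\ge1$, system \eqref{system} is exponentially stable exactly when $\Omega$ has no double normal. Hence one Kelvin--Voigt damping, with unequal wave speeds, stabilizes a nonempty open class of plates exponentially. The same damping placed on the bending moments never does.
\item For every $\alpha\ge0$, the decay is at least $t^{-2/3}$ on every plate and at least $t^{-1}$ on an open dense class of plates. Neither exponent can be increased in its class.
\end{itemize}

The mechanism is as follows. Shear damping absorbs the divergence-free waves of $\phi$. It barely sees the gradient waves, because $\nabla w$ can cancel them. At the clamped boundary, however, a gradient wave is partly converted into a divergence-free one unless it arrives perpendicularly. This leads to a quantitative form of Schiffer's overdetermined problem $\Delta u+k^2u=0$, $\nabla u|_\Gamma=0$. Near a nondegenerate double normal, the uncertainty principle forces an angle of incidence of order $k^{-1/2}$, which accounts for the rate $t^{-1}$.

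The closest precedents are the geometric criteria for uniform decay in thermoelasticity, due to Lebeau and Zuazua \cite{LeZu} and Burq and Lebeau \cite{BL}, and in magnetoelasticity, due to Duyckaerts \cite{Du}. The idea of following one polarization of the Lam\'e system through its boundary conversions comes from these works, although the damped polarization there is a different one. Normal rays and an overdetermined spectral problem already appear in \cite{LeZu}, and Schiffer's problem at high frequency was studied in \cite{Be}. We also use semiclassical measures of functions extended by zero, as in \cite{GL}, and Gaussian beams \cite{Ra}.

Section 2 contains the statements and the tools. Section 3 proves the decay estimates, Section 4 proves the lower bounds, and Section 5 summarizes. The letters $c,C$ denote positive constants independent of the frequency.

\section{Main Results and Preliminaries}

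Let $\cH=H_0^1(\Omega)^3\times L^2(\Omega)^3$, with squared norm twice the energy \eqref{energy}. For $U=(w,\phi,v,\psi)$ put $S=\kappa(\nabla w+\phi)+D(\nabla v+\psi)$ and
$$
\cA U=\big(v,\ \psi,\ \rho_1^{-1}\dv S,\ \rho_2^{-1}(\cL\phi-S)\big).
$$
The domain ${\cal D}(\cA)$ consists of those $U\in\cH$ with $(v,\psi)\in H_0^1(\Omega)^3$ and $\dv S,\ \cL\phi\in L^2$. Then \eqref{system} reads $U_t=\cA U$.

\begin{lemma}\label{well}
Under \eqref{H2}, $\cA$ generates a contraction semigroup on $\cH$, and $i\R$ lies in its resolvent set.
\end{lemma}

\begin{proof}
After eliminating $(v,\psi)$, the equation $(i\omega-\cA)U=F$ is a variational problem on $H_0^1(\Omega)^3$ whose form is coercive up to a compact term. So it suffices to prove uniqueness, which is clear for $\omega=0$. If $\omega\ne0$ and $F=0$, the dissipation identity gives $\nabla w+\phi=0$ off $Z$. Then $S=0$ there, hence $w=0$ and $\phi=0$ there. In $\Omega$ the pair $(w,\phi)$ solves an elliptic system with constant coefficients, so it is analytic and vanishes. Since $\cA$ is dissipative and invertible, the Lumer--Phillips theorem applies.
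\end{proof}

We call $e^{t\cA}$ \emph{polynomially stable of order $s$} if $\|e^{t\cA}U_0\|_\cH\le Ct^{-s}\|U_0\|_{{\cal D}(\cA)}$ for $t\ge1$.

\begin{lemma}[\cite{Pr,BT}]\label{bt}
Let $\cA$ generate a bounded semigroup on a Hilbert space and have no spectrum on $i\R$. The bound
\begin{equation}\label{res}
\|(i\omega-\cA)^{-1}\|=O(|\omega|^\beta),\qquad|\omega|\to\infty,
\end{equation}
is equivalent to exponential stability if $\beta=0$, and to polynomial stability of order $1/\beta$ if $\beta>0$.
\end{lemma}

Our genericity condition is
\begin{equation}\label{G}\tag{G}
\mbox{all critical points of $|x-y|$ on $\{(x,y)\in\Gamma\times\Gamma:x\ne y\}$ are nondegenerate.}
\end{equation}

\begin{theorem}\label{th1}
Assume \eqref{H1}--\eqref{H2}.
\begin{enumerate}
\item[\rm(i)] If $\Omega$ has no double normal, then $e^{t\cA}$ is exponentially stable for $\alpha\ge1$, and polynomially stable of order $1/(1-\alpha)$ for $0\le\alpha<1$.
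\item[\rm(ii)] If $\Omega$ has a double normal, then $e^{t\cA}$ is not exponentially stable.
\end{enumerate}
\end{theorem}

\begin{theorem}\label{th2}
Assume \eqref{H1}--\eqref{H2}, with any $\alpha\ge0$.
\begin{enumerate}
\item[\rm(i)] Under \eqref{G}, $e^{t\cA}$ is polynomially stable of order $1$. This order is optimal if $\Omega$ is a non-circular ellipse and $\partial Z$ is nowhere tangent to its minor axis.
\item[\rm(ii)] For every $\Omega$, $e^{t\cA}$ is polynomially stable of order $2/3$. This order is optimal if $\Omega$ is a disc and $Z=\emptyset$.
\end{enumerate}
\end{theorem}

\begin{proposition}\label{bend}
Assume \eqref{H1}--\eqref{H2}. Delete the damping terms from \eqref{system}, and add $-\dv(D\,e(\phi_t))$ to the left side of the second equation, where $e$ is the symmetric gradient. The resulting system is not exponentially stable for any $\Omega$.
\end{proposition}

A convex domain has a double normal, namely a diameter. So does a multiply connected one, namely a shortest segment between different components of $\Gamma$. Domains without double normals are known in billiard theory (see \cite{BG}). We include an explicit example.

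\begin{proposition}\label{geom}
The smooth domains without double normals form a nonempty $C^2$-open class. Condition \eqref{G} is open and dense in the $C^\infty$ topology, and non-circular ellipses satisfy it.
\end{proposition}

\begin{proof}
Start from the arbelos
$$
\{x_2>0,\quad|x|<3,\quad|x+2e_1|>1,\quad|x-e_1|>2\}.
$$
Its three cusps and the three centres are six distinct points of the $x_1$-axis. At height $\e$, each horn has width $\asymp\e^2$ and opening angle $\asymp\e$. Replace the part below this height by a smooth cap of diameter $O(\e^2)$, along which the outward normal stays in an arc of length at most $\pi-c\e$.

A line normal to a semicircle passes through its centre, so no double normal has both ends on the semicircles. Suppose one end is on a cap. If the other end is not on the same cap, the line passes through a centre or another cap. It then has slope $O(\e)$ and leaves the horn within distance $O(\e^2)$. Thus both ends are within $O(\e^2)$ of one cap. For small $\e$ no two outward normals there are opposite, so there is no double normal. The class is open because, under $C^2$ convergence of boundaries, double normals have lengths bounded below and subconverge to a double normal.

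Condition \eqref{G} is open because $|x-y|$ has no critical point near the diagonal. For density, deform $\Gamma$ by $x\mapsto x+\Theta(x)$, with $\Theta$ a small cubic polynomial map. Such maps turn the tangents at two given points independently without moving the points, so the parametric transversality theorem applies. On a non-circular ellipse the critical chords are the axes. For an axis of length $l$ with curvature $K$ at its ends, the Hessian determinant is $K(K-2/l)\ne0$.
\end{proof}

\medskip\noindent{\bf Notation.} The parameter $h>0$ is small. We write $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$ for the norm and product of $L^2(\Omega)$; a set in the subscript replaces $\Omega$. Put
$$
\|y\|_k=\sum_{|a|\le k}\|(h\partial)^ay\|,\qquad P=h^2\Delta+1,
$$
and let $\|\cdot\|_{-1}$ be the norm dual to $\|\cdot\|_1$ on $H_0^1$. The trace inequality reads $\|y\|_\Gamma\le Ch^{-1/2}\|y\|_1$. Let $n$ be the outward normal, $\tau=(-n_2,n_1)$, $\nabla^\perp=(-\partial_2,\partial_1)$ and $\curl\phi=\partial_1\phi_2-\partial_2\phi_1$.

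Let $b>0$, $y\in H^2(\Omega)$ and $(bh^2\Delta+1)y=hk$. Multiply by $X\cdot\nabla\bar y$, first with $X|_\Gamma=n$ and then with $X=x$. This gives the Rellich estimates
\begin{gather}
\Big|\int_\Gamma\big(|y|^2+b|h\partial_ny|^2-b|h\partial_\tau y|^2\big)ds\Big|\le C\big(\|y\|_1^2+\|k\|^2\big),\label{R1}\\
\|y\|^2\le|\langle k,x\cdot h\nabla y\rangle|+C\big(\|y\|_\Gamma^2+\|h\nabla y\|_\Gamma^2\big).\label{R2}
\end{gather}

A \emph{mollifier adapted to $h^2\Delta+b$} is $\theta_h=h^{-2}\theta(\cdot/h)$, where $\theta\in C_c^\infty(\{|x|<1\})$ is real and radial and $\hat\theta=1$ on $\{|\xi|^2=b\}$. Then $y-\theta_h*y$ is obtained from $(h^2\Delta+b)y$ by a Fourier multiplier bounded by $C(1+|h\xi|^2)^{-1}$.

\begin{lemma}\label{layer}
Let $r$ be a signed distance to a smooth closed curve, and let $b>0$. Suppose that, in a fixed neighbourhood of the curve, $y,G_a\in L^2$ and $(h^2\Delta+b)y=\sum_{|a|\le2}(h\partial)^aG_a$. Then, with norms taken in that neighbourhood,
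$$
\|y\|_{\{|r|<5h\}}\le C\Big(\|y\|_{\{h<r<2h\}}+\sum_a\|e^{-|r|/h}G_a\|+h\|y\|\Big).
$$
\end{lemma}

\begin{proof}
Use normal coordinates $(s,r)$. Replacing $\Delta$ by $\partial_s^2+\partial_r^2$, and cutting $y$ off at a fixed distance from the curve, adds to the $G_a$ terms bounded by $C(|r|+h)|y|$. Since $(|r|+h)e^{-|r|/h}\le h$, we may work on a flat cylinder with $y$ compactly supported. Put $t=r/h$. The Fourier mode $e^{i\xi s/h}$ satisfies
$$
y''+(b-\xi^2)y=\sum_{j\le2}(1+|\xi|)^{2-j}\partial_t^jH_j,
$$
with $H_j$ bounded by the corresponding modes of the $G_a$.

If $\Lambda^2:=\xi^2-b\ge4$, convolution with $-e^{-\Lambda|t|}/(2\Lambda)$ gives $\|e^{-|t|}y\|\le C\sum\|e^{-|t|}H_j\|$, uniformly in $\xi$. Otherwise $\xi$ is bounded. Variation of constants then gives a particular solution whose $L^2(-5,5)$ norm is at most $C\sum\|H_j\|_{L^2(-5,5)}$. On homogeneous solutions, the norms of $L^2(-5,5)$ and $L^2(1,2)$ are uniformly equivalent. Squaring and summing over the modes proves the lemma.
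\end{proof}

\section{Exponential and Polynomial Stability Analysis}

Rescaling time and dividing by a constant, we may take $\rho_2=\lambda+2\mu=1$. Write $\rho=\rho_1$. Then
$$
0<\mu<1,\qquad\kappa\ne\rho,\qquad\cL=\nabla\dv+\mu\nabla^\perp\curl .
$$
By conjugation it suffices to prove \eqref{res} for $\omega=1/h>0$. Let $(i\omega-\cA)U=F=(F_1,\dots,F_4)$, and set
$$
\gamma=h(\nabla v+\psi),\qquad g=ih^{-1}D\gamma,\qquad T=\kappa\gamma+g.
$$
Substituting $w=-ih(v+F_1)$ and $\phi=-ih(\psi+F_2)$ gives
\begin{align}
\rho v+h\dv T&=hf,\label{e1}\\
\psi+h^2\cL\psi&=h(T+{\bf f}),\label{e2}
\end{align}
where $f=-i\rho F_3-\kappa h\dv(\nabla F_1+F_2)$ and ${\bf f}=-iF_4-h\cL F_2+\kappa h(\nabla F_1+F_2)$. Put
$$
\e=\|f\|_{-1}+\|{\bf f}\|_{-1},\qquad N=\|v\|_1+\|\psi\|_1+\e,\qquad\delta=(\e N)^{1/2}+hN.
$$
Then $\e\le C\|F\|_\cH$, $N\le C(\|U\|_\cH+\|F\|_\cH)$ and $\|U\|_\cH\le C(N+\|F\|_\cH)$. So if \eqref{res} fails for some $\beta\in[0,2)$, there is a sequence of solutions with
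\begin{equation}\label{bad}
h\to0,\qquad c\le N\le C,\qquad\e\le\delta=o(h^{\beta/2}).
\end{equation}
We omit the index of the sequence. Lemmas \ref{leq} and \ref{lep} hold for all solutions and do not use \eqref{bad}.

Let $(s,r)$ be normal coordinates near $\Gamma$, with $r>0$ in $\Omega$ and $\partial_s=\partial_\tau$ on $\Gamma$. Put $\cO_j=\{0<r<jr_0\}$, with $r_0$ so small that $D\ge c$ on $\cO_4$. Test \eqref{e1} with $v$ and \eqref{e2} with $\psi$, add, and take imaginary parts. We obtain
\begin{equation}\label{diss}
\|D^{1/2}\gamma\|\le h\delta,\qquad\|g\|+\|T\|_{\cO_4}+h^{-1}\|\gamma\|_{\cO_4}\le C\delta,\qquad\|T\|\le CN.
\end{equation}

To have traces at our disposal, we regularize $\psi$. Let $\eta\in H_0^1(\Omega)^2$ solve $(1-h^2\cL)\eta=T+{\bf f}$. Coercivity, applied to $\eta$ and to a cut-off of $\eta$, gives
\begin{equation}\label{eta}
\|\eta\|_1\le C(\|T\|+\e)\le CN,\qquad\|\eta\|_{1,\cO_3}\le C\delta.
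\end{equation}
The function $\Psi=\psi+h\eta\in H_0^1$ satisfies $(1+h^2\cL)\Psi=2h\eta$, so $\|\Psi\|_3\le CN$ by elliptic regularity. Define
$$
p=h\dv\Psi,\qquad q=h\curl\Psi .
$$
Then $\|p\|_2+\|q\|_2\le CN$, and
\begin{gather}
\Psi+h\nabla p+\mu h\nabla^\perp q=2h\eta,\label{dec}\\
Pp=2h^2\dv\eta,\qquad(\mu h^2\Delta+1)q=2h^2\curl\eta.\label{pq}
\end{gather}
Since $\Psi$ and $\eta$ vanish on $\Gamma$, \eqref{dec} gives the conversion law
\begin{equation}\label{bc}
\partial_np=\mu\partial_\tau q,\qquad\partial_\tau p=-\mu\partial_nq\qquad\mbox{on }\Gamma.
\end{equation}
Apply \eqref{R1} to $p$ and to $\sqrt\mu\,q$, and add the two boundary integrals. The derivative terms cancel by \eqref{bc}, so
\begin{equation}\label{hidden}
\|p\|_\Gamma+\|q\|_\Gamma\le CN.
\end{equation}

We use cut-off operators $B=\zeta(r)a(hD_s)$, where $D_s=-i\partial_s$. Here $\zeta$ is smooth, equals $1$ near $0$ and is supported in $\{r<3r_0\}$, and either $a$ or $1-a$ lies in $C_c^\infty(\R)$. Write $B\prec B'$ if the symbol of $B'$ equals $1$ near the support of that of $B$. The semiclassical calculus on $\Gamma$ \cite{Zw}, with $r$ as a parameter, gives
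\begin{equation}\label{comm}
\|[h^2\Delta,B]y\|\le Ch\big(\|B'y\|_1+h\|y\|_1\big)\le Ch\|y\|_1\qquad\mbox{if }B\prec B'.
\end{equation}
Since $\mu<1$, we can fix $\chi\in C_c^\infty(\{\mu\xi^2<1\})$ with $0\le\chi\le1$ and $\chi=1$ near $[-1,1]$. We also write $\chi$ for $\chi(hD_s)$.

\subsection{Reduction to an overdetermined problem}

\begin{lemma}\label{leq}
We have $\|q\|_{\cO_3}^2\le C\delta N$ and
$$
\|\chi q\|_{1,\cO_1}+\|\chi q\|_\Gamma+\|\chi h\partial_np\|_\Gamma+\|\chi h\partial_\tau p\|_\Gamma\le C\delta.
$$
\end{lemma}

\begin{proof}
Let $y\in H^1(\Omega)$ vanish outside $\cO_4$. As $v,\Psi\in H_0^1$ and $\nabla v+\Psi=\gamma/h+h\eta$,
\begin{equation}\label{weakq}
|\langle q,y\rangle|=|\langle\nabla v+\Psi,h\nabla^\perp y\rangle|\le C\delta\|y\|_1.
\end{equation}
Taking for $y$ a cut-off of $q$ proves the first claim.

Let $B=\zeta\chi\prec B'$, where $\zeta=1$ on $\cO_1$ and $B'$ has a compactly supported symbol. By \eqref{pq} and \eqref{comm}, $\|(\mu h^2\Delta+1)B'q\|\le ChN$. The tangential frequencies of $B'q$ are $O(1/h)$, so $\|h^2\partial_r^2B'q\|\le C(\|B'q\|+hN)$. Interpolation in $r$ bounds $\|B'q\|_1$ by the same quantity. Now \eqref{weakq} with $y=(B')^*B'q$ gives $\|B'q\|_1\le C\delta$.

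By \eqref{eta}, \eqref{pq} and \eqref{comm}, it follows that $\|(\mu h^2\Delta+1)Bq\|\le Ch\delta$. Thus \eqref{R1} gives
$$
\mu\|\chi h\partial_nq\|_\Gamma^2+\langle(1-\mu h^2D_s^2)\chi q,\chi q\rangle_\Gamma\le C\delta^2.
$$
On the support of $\chi$ we have $1-\mu\xi^2\ge c$. Hence $\chi q$, $\chi h\partial_\tau q$ and $\chi h\partial_nq$ are $O(\delta)$ in $L^2(\Gamma)$. The bounds for $p$ follow from \eqref{bc}.
\end{proof}

\begin{lemma}\label{lep}
There is $u\in H^2(\Omega)$ such that
\begin{gather}
\|u-p\|_1\le Ch^{1/4}N,\qquad\|Pu\|\le Ch\big(\|\eta\|_1+h^{1/4}N\big),\label{u1}\\
\|h\nabla u\|_\Gamma\le C\delta,\qquad\|u\|_\Gamma\le C\min\{N,\,h^{-3/4}\delta\}.\label{u2}
\end{gather}
\end{lemma}

\begin{proof}
Take $B=\zeta(1-\chi)\prec B'$, with the symbol of $B'$ vanishing for $\xi$ near $[-1,1]$. If the supports in $r$ are small enough, then $\|h\nabla B'p\|^2\ge(1+c)\|B'p\|^2$. Also $\|PB'p\|\le ChN$. Green's formula, \eqref{hidden} and the trace inequality yield
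$$
c\|B'p\|_1^2\le ChN^2+Ch\|h\partial_np\|_\Gamma\|p\|_\Gamma\le Ch^{1/2}N^2.
$$
Set $u=p-Bp$. Then \eqref{u1} follows from \eqref{pq} and \eqref{comm}. On $\Gamma$ we have $u=\chi p$ and $\partial_nu=\chi\partial_np$. In view of Lemma \ref{leq} and \eqref{hidden}, it remains to prove $\|u\|_\Gamma\le Ch^{-3/4}\delta$.

Let $\Pi$ be the projection onto tangential frequencies at most $h^{-1/2}$. Then $\Pi\chi=\Pi$ and $\|(1-\Pi)u\|_\Gamma\le Ch^{-1/2}\delta$. The function $z=v-hp$ equals $-hp$ on $\Gamma$, and \eqref{dec} gives
$$
\nabla z=\gamma/h-h\eta+\mu h\nabla^\perp q.
$$
Commuting $\chi$ with the metric coefficient costs $O(hN)$, so Lemma \ref{leq} implies $\|\Pi\partial_rz\|_{\cO_1}\le C\delta$. By \eqref{e1}, $z=hf/\rho-h\dv(T/\rho+h\Psi)$. Hence $z=h(\partial_rY_1+\partial_sY_2+Y_3)$ in $\cO_1$, with $\|Y_j\|_{\cO_1}\le C\delta$.

Let $\varphi(r)=h^{-1/2}\varphi_0(h^{-1/2}r)$, where $\varphi_0\in C_c^\infty(0,1)$ has integral one. Comparing $z|_{r=0}$ with $\int z\varphi\,dr$ gives
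$$
h\|\Pi p\|_\Gamma\le Ch^{1/4}\delta+Ch\big(\|\varphi'\|_{L^2}+h^{-1/2}\|\varphi\|_{L^2}\big)\delta\le Ch^{1/4}\delta.\qedhere
$$
\end{proof}

The interface $\partial Z$ enters the upper bounds only through the next lemma. The exponent $1-\alpha$ is the one found for beams with two dampings in \cite{LZ18}.

\begin{lemma}\label{lev}
If \eqref{bad} holds with $\beta\ge\max\{1-\alpha,0\}$, then $\|v\|_1+\|\eta\|_1+\|q\|\to0$.
\end{lemma}

\begin{proof}
Put $Q=\kappa h^2\Delta+\rho$. Equation \eqref{e1} reads
\begin{equation}\label{Qv}
Qv=-h\dv g-\kappa hp+hk,\qquad\|k\|_{-1}\to0.
\end{equation}
Since $h\nabla v=\gamma-h\psi$, we have $\|D^{1/2}h\nabla v\|\le Ch$. Testing \eqref{e1} with a cut-off of $v$ gives $\|v\|_{\cO_3}^2\le C\delta$. Hence $\|v\|_{1,\cO_3}\to0$.

Choose $\zeta\in C_c^\infty(\Omega)$ equal to $1$ outside $\cO_2$. With $\theta_h$ adapted to $Q/\kappa$, set
$$
y=\theta_h*(\zeta v),\qquad z=\theta_h*(x\cdot h\nabla y).
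$$
The function $\zeta v$ satisfies \eqref{Qv} with $\zeta g,\zeta p$ in place of $g,p$ and with a new $k$ tending to zero. Thus $\|\zeta v-y\|_1\to0$, $\|y\|_2+\|z\|_2\le C$ and $\|Qz\|\to0$. By \eqref{R2},
\begin{equation}\label{y}
\|y\|^2\le Ch^{-1}\delta\,\|D^{1/2}h\nabla z\|+C|\langle p,\zeta z\rangle|+o(1).
\end{equation}
The second term tends to zero by \eqref{H1}, because
\begin{equation}\label{sep}
(\rho-\kappa)\langle p,\zeta z\rangle=\langle p,Q(\zeta z)\rangle-\kappa\langle Pp,\zeta z\rangle\to0.
\end{equation}

For the first term, note that $|h\nabla z(x)|$ is at most $C$ times the mean of $|h\nabla(\zeta v)|$ over the disc of radius $2h$ about $x$. If $\sigma(x)\ge3h$, the values of $D$ on this disc are comparable. Otherwise $D(x)\le Ch^\alpha$. Therefore
$$
\|D^{1/2}h\nabla z\|\le Ch+Ch^{\alpha/2}\|h\nabla v\|_{\{{\rm dist}(x,\partial Z)<5h\}}.
$$
Apply Lemma \ref{layer} near $\partial Z$ to the components of $h\nabla v$, using \eqref{Qv}. The last norm is at most
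$$
C\big(\|h\nabla v\|_{\{h<\sigma<2h\}}+\|e^{-\sigma/h}g\|+h\big)\le C\big(h^{1-\alpha/2}+h^{\alpha/2}\delta\big).
$$
So the first term in \eqref{y} is $O(\delta+h^{\alpha-1}\delta^2)=o(1)$. By interpolation $\|y\|_1\to0$, and hence $\|v\|_1\to0$. It follows that $\|T\|\to0$ and, by \eqref{eta}, $\|\eta\|_1\to0$.

Finally, Lemma \ref{leq} and interpolation give $\|q\|_{1,\cO_3}\to0$. Thus $\|(\mu h^2\Delta+1)(\zeta q)\|=o(h)$, and \eqref{R2} gives $\|\zeta q\|\to0$.
\end{proof}

Under the assumption of Lemma \ref{lev}, the functions of Lemma \ref{lep} solve Schiffer's problem approximately:
\begin{equation}\label{Sch}
\|u\|_1+\|u\|_\Gamma\le C,\qquad\|Pu\|=o(h),\qquad\|h\nabla u\|_\Gamma\to0.
\end{equation}
The next two lemmas concern arbitrary sequences $u\in H^2(\Omega)$ with these properties.

\subsection{The case of no double normal}

\begin{lemma}\label{leA}
If \eqref{Sch} holds and $\Omega$ has no double normal, then $\|u\|\to0$.
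\end{lemma}

\begin{proof}
Extend $u$ by zero to $\underline u$. For smooth $\varphi$, Green's formula gives
\begin{equation}\label{green}
\langle u,P\varphi\rangle=\langle Pu,\varphi\rangle+h\langle u,h\partial_n\varphi\rangle_\Gamma-h\langle h\partial_nu,\varphi\rangle_\Gamma.
\end{equation}
The right side is $O(h^{1/2})\|\varphi\|_2$. So $P\underline u=\sum_{|a|\le2}(h\partial)^aG_a$ on $\R^2$, with $\|G_a\|_{\R^2}\le Ch^{1/2}$. Lemma \ref{layer}, with the reference layer outside $\Omega$, yields $\|\underline u\|_{\{|r|<5h\}}\le Ch^{1/2}$. By the Cauchy--Schwarz inequality,
\begin{equation}\label{trace}
\Big\|h^{-2}\int_{|x'-x|<2h}|\underline u(x')|\,dx'\Big\|_\Gamma\le C.
\end{equation}

Let $y=\theta_h*\underline u$, with $\theta_h$ adapted to $P$. In $L^2(\R^2)$, both $y-\underline u$ and $Py$ tend to zero, and every $(h\partial)^ay$ is bounded. Along a subsequence, $y$ has a semiclassical measure $\nu$ \cite[Chapter 5]{Zw}. This is a nonnegative measure on $\overline\Omega\times S^1$, of mass $\lim\|u\|^2$, such that $\langle By,y\rangle_{\R^2}\to\int b\,d\nu$ for every semiclassical differential operator $B$ with principal symbol $b$. We must show that $\nu=0$.

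Extend $r$ and $\tau$ smoothly to $\R^2$, with $r$ vanishing only on $\Gamma$. We claim that
\begin{equation}\label{inv}
\int\xi\cdot\nabla_xb\,d\nu=0\qquad\mbox{for }b=r\,b_1+(\tau\cdot\xi)\,b_2,
\end{equation}
where $b_1,b_2$ are polynomials in $\xi$ with smooth coefficients. Let $B,B_2$ have symbols $b,b_2$. Put $\varphi=\theta_h*By$ and $y_j=h\partial_j\theta_h*y$. By \eqref{trace}, all semiclassical derivatives of $\varphi$ and $y_j$ are bounded in $L^2(\Gamma)$, and moving a smooth coefficient across the convolution costs $O(h)$ in $L^2(\Gamma)$. Since $r=0$ on $\Gamma$, we get
$$
h\partial_n\varphi=hD_s\Big(\sum_jn_jB_2y_j\Big)+O(h)\qquad\mbox{in }L^2(\Gamma).
$$
Insert this in \eqref{green}, integrate by parts along $\Gamma$, and use \eqref{Sch}. The result is
$$
\langle Py,By\rangle_{\R^2}=\langle u,P\varphi\rangle=o(h).
$$
The same holds for $B^*$. Hence $\langle[P,B]y,y\rangle_{\R^2}=o(h)$, which is \eqref{inv}.

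By Fourier approximation on $S^1$, \eqref{inv} extends to smooth $b_1,b_2$ on $\R^2\times S^1$. Let $\cN=\{(x,\pm n(x)):x\in\Gamma\}$, the common zero set of $r$ and $\tau\cdot\xi$. Every test function supported off $\cN$ has the form in \eqref{inv}. So $\xi\cdot\nabla_x\nu=0$ off $\cN$.

Suppose $(x,\xi)\in{\rm supp}\,\nu\setminus\cN$. In both directions of $t$, the point $(x+t\xi,\xi)$ stays in ${\rm supp}\,\nu$ until it reaches $\cN$. It does reach $\cN$, because $\Omega$ is bounded. This produces a double normal. Therefore $\nu$ is carried by $\cN$. Finally take $b=r\,\nabla r\cdot\xi$ in \eqref{inv}. Since $\xi\cdot\nabla_xb=1$ on $\cN$, we obtain $\nu=0$.
\end{proof}

\subsection{The case of a generic boundary}

\begin{lemma}\label{leB}
If \eqref{Sch} and \eqref{G} hold and $\|h\nabla u\|_\Gamma=o(h^{1/2})$, then $\|u\|\to0$.
\end{lemma}

\begin{proof}
Let $u_0=\Pi(u|_\Gamma)$, with $\Pi$ as in Lemma \ref{lep}. Then $\|u-u_0\|_\Gamma\to0$, and
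\begin{gather*}
\|\partial_su\|_\Gamma+\|\partial_su_0\|_\Gamma=o(h^{-1/2}),\qquad\|\partial_s^2u_0\|_\Gamma=o(h^{-1}),\\
\|u\|_{L^\infty(\Gamma)}+\|u_0\|_{L^\infty(\Gamma)}=o(h^{-1/4}).
\end{gather*}
By \eqref{R2} it suffices to prove $\langle u,u_0\rangle_\Gamma\to0$. Let $\Phi(x)=\frac i4H_0^{(1)}(|x|/h)$. For $x\in\Gamma$, Green's representation is
$$
\tfrac12u(x)=\int_\Gamma\Phi(x-y)\,\partial_nu\,ds_y-h^{-2}\int_\Omega\Phi(x-y)\,Pu\,dy-\int_\Gamma\partial_{n_y}\Phi(x-y)\,u\,ds_y.
$$
We pair each term with $u_0$. Since $|\Phi(x)|\le C(h/|x|)^{1/2}$, the first term has $L^2(\Gamma)$ norm at most $Ch^{1/2}\|\partial_nu\|_\Gamma=o(1)$.

The second term contributes at most $h^{-2}\|Pu\|\,\|Y\|$, where $Y=\Phi*(\bar u_0\,ds)$. With a cut-off $\zeta$ equal to $1$ near $0$, let $Y_0=\frac{ih}2\zeta(r)e^{i|r|/h}\bar u_0(s)$. Then
$$
(\Delta+h^{-2})Y_0=-\bar u_0\,ds+k,\qquad\|k\|_{\R^2}\le C,
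$$
so $Y=Y_0+\Phi*k$. Convolution with $\Phi$ has norm $O(h)$ on $L^2$ of any fixed disc \cite{Ag}. Hence $\|Y\|\le Ch$, and this contribution is $o(1)$.

For the third term put $\ell=|x-y|$. We have $(x-y)\cdot n_y=O(\ell^2)$, and $H_1^{(1)}(t)=c_0t^{-1/2}e^{it}+O(t^{-3/2})$ for all $t>0$. Therefore
$$
\partial_{n_y}\Phi(x-y)=h^{-1/2}e^{i\ell/h}a(x,y)+O(h^{1/2}\ell^{-1/2}),\qquad|a|\le C\ell^{1/2},\quad|\nabla a|\le C\ell^{-1/2},
$$
with gradients taken on $\Gamma\times\Gamma$. The remainder contributes $O(h^{1/2})$. We are left with
$$
I=h^{-1/2}\iint_{\Gamma\times\Gamma}e^{i\ell/h}aV,\qquad V(x,y)=\bar u_0(x)u(y).
$$
The phase $\ell$ is smooth up to the diagonal from each side, with nonzero gradient there. By \eqref{G} it has finitely many critical points, and $|\nabla\ell|\ge c\,d$, where $d$ is the distance to them.

Fix $R>1$ and split $I$ with a smooth cut-off in $d/(Rh^{1/2})$. The part where $d\le2Rh^{1/2}$ is at most $CR^2h^{1/2}\|V\|_\infty=o(1)$. In the other part, integrate by parts once along $\nabla\ell/|\nabla\ell|^2$. The diagonal gives no boundary term, because $a$ vanishes there. The result is at most
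$$
Ch^{1/2}\iint_{d\ge Rh^{1/2}}\Big(\frac{|\nabla V|}{d}+\frac{|V|}{d^2}+\frac{|V|}{\ell^{1/2}}\Big).
$$
The kernels $d^{-1}$ and $\ell^{-1/2}$ define bounded operators on $L^2(\Gamma)$, by Hilbert's inequality and Schur's test respectively. The three terms are therefore $o(1)$, at most $C/R$, and $O(h^{1/2})$. As $R$ is arbitrary, $I\to0$.
\end{proof}

\begin{proof}[Proof of the decay estimates in Theorems \ref{th1} and \ref{th2}]
Take $\beta=\max\{1-\alpha,0\}$ for Theorem \ref{th1}(i), $\beta=1$ for Theorem \ref{th2}(i), and $\beta=3/2$ for Theorem \ref{th2}(ii). If \eqref{res} fails, we have \eqref{bad}. Lemmas \ref{lep} and \ref{lev} then give \eqref{Sch}.

In each case $\|u\|\to0$. In the first case this is Lemma \ref{leA}. In the second it follows from \eqref{u2} and Lemma \ref{leB}. In the third, \eqref{u2} gives $\|u\|_\Gamma\to0$, and \eqref{R2} applies. Thus $\|p\|+\|q\|+\|v\|_1\to0$. Since $\Psi\in H_0^1$ satisfies \eqref{dec},
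$$
\|h\nabla\Psi\|^2=\|p\|^2+\|q\|^2,\qquad\|\Psi\|^2=\|p\|^2+\mu\|q\|^2+O(h).
$$
So $N\to0$, contrary to \eqref{bad}. Lemmas \ref{well} and \ref{bt} now give the stated decay.
\end{proof}

\section{Lack of Exponential Stability and Optimality}

Put $M=1+\|(i/h-\cA)^{-1}\|$. Given $u\in C^\infty(\overline\Omega)$ with $\|u\|_1=1$, solve \eqref{e1}--\eqref{e2} with $f=0$ and ${\bf f}=h\nabla u$. Then
$$
N\le CM,\qquad\delta\le C(M^{1/2}+hM).
$$
Now $\psi\in H^2$. Set $p_*=h\dv\psi$ and $q_*=h\curl\psi$. Testing \eqref{e2} with $\nabla u$ gives
\begin{equation}\label{dual}
\|h\nabla u\|^2+\langle T,h\nabla u\rangle=-h^{-1}\langle p_*,Pu\rangle+\langle p_*,h\partial_nu\rangle_\Gamma+\mu\langle q_*,h\partial_\tau u\rangle_\Gamma.
\end{equation}
Let $\sigma_0=h^{1/\max\{\alpha,1\}}$ and $\Sigma=\{x\in\Omega:|\sigma-\sigma_0|<h\mbox{ or }r<h\}$. This set has area $O(h)$.

\begin{lemma}\label{low}
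If $M\le1/h$ and $\|u\|_1=1$, then
\begin{align*}
\|h\nabla u\|^2\le{}&CM^{1/2}\big(h^{1/2}+\|u\|_{1,\Sigma}+\|h\partial_\tau u\|_\Gamma\big)\\
&+CM\big(h^{-1}\|Pu\|+\|h\partial_nu\|_\Gamma+\|(1-\chi)h\partial_\tau u\|_\Gamma\big).
\end{align*}
\end{lemma}

\begin{proof}
Here $\delta\le CM^{1/2}$ and $\|\eta\|_2\le CM$. So the traces of $p_*,q_*$ differ from those of $p,q$ by $O(h^{1/2}M)=O(M^{1/2})$. By \eqref{hidden} and Lemma \ref{leq}, the right side of \eqref{dual} obeys the stated bound. It remains to estimate $\langle T,h\nabla u\rangle$.

On $\{\sigma\ge\sigma_0/2\}$ we have $D\ge ch$. There $\gamma$ has norm $O(h^{1/2}\delta)$, and $T$ and $h\nabla v$ have norm $O(\delta)$. Test \eqref{e1} with $\zeta^2v$, where $\zeta$ rises from $0$ at $\sigma=\sigma_0/2$ to $1$ at $\sigma=\sigma_0$. This gives $\|v\|_{\{\sigma\ge\sigma_0\}}\le C\delta$.

Choose a real Lipschitz function $m$ with $|m|+|h\nabla m|\le C$ and
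$$
m=0\mbox{ on }\Gamma,\qquad m=\frac\kappa{\kappa-\rho}\mbox{ on }\{\sigma\le\sigma_0\},\qquad m=1\mbox{ on }\{\sigma>\sigma_0\}\setminus\Sigma.
$$
Test \eqref{e1} with $mu$, and write $u=Pu-h^2\Delta u$ in the term containing $v$. We obtain
$$
\langle m(T-\rho\gamma),h\nabla u\rangle=\rho\langle mv,Pu\rangle+\rho\langle v\,h\nabla m-hm\psi,h\nabla u\rangle-\langle T,u\,h\nabla m\rangle.
$$
The right side is $O(N\|Pu\|+hN+\delta\|u\|_{1,\Sigma})$.

The difference $T-m(T-\rho\gamma)$ equals $\rho\gamma$ where $m=1$, and equals $(1-m)g$ on $\{\sigma\le\sigma_0\}$. Also $D\le Ch$ on $\{\sigma\le\sigma_0-h\}$. So this difference has norm $O(h^{1/2}\delta)$ off $\Sigma$ and $O(\delta)$ on $\Sigma$. Since $hN\le Ch^{1/2}M^{1/2}$, the lemma follows.
\end{proof}

We apply Lemma \ref{low} to Gaussian beams. In Cartesian coordinates $(t,y)$ these are the functions
\begin{equation}\label{beam}
h^{-1/4}A(t)\exp\Big(\frac ih\big(t+\tfrac12W(t)y^2\big)\Big),\qquad W'=-W^2,\quad2A'=-WA,\quad{\rm Im}\,W>0.
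\end{equation}
Direct differentiation shows that $P$ maps \eqref{beam} to $O(h^2)$ in $L^2_{\rm loc}$. The integral in $y$ of its squared modulus is $|A|^2(\pi/{\rm Im}\,W)^{1/2}$, which does not depend on $t$. We call this number the flux.

\subsection{The case of a double normal}

\begin{lemma}\label{bill}
Suppose $\Omega$ has a double normal. For every $L>0$ there is a billiard trajectory of length $L$ with finitely many reflections, all transversal, whose angles $\vartheta_j\in(0,\pi/2]$ with $\Gamma$ satisfy
$$
\sum_j\frac{\min\{\sin^2\vartheta_j,\cos^2\vartheta_j\}}{\sin\vartheta_j}\le1.
$$
\end{lemma}

\begin{proof}
For almost every initial point and direction, the trajectory meets $\Gamma$ only transversally, and finitely often in bounded time \cite[Chapter 6]{CFS}. We use only such trajectories.

Place the double normal $J$ on the $x_1$-axis. Apart from the endpoints, $J\cap\Gamma$ consists of two disjoint compact sets $K_\pm$ on which $n=\pm e_2$. Cut $J$ at finitely many points of $\Omega$ so that each piece meets at most one of $K_+$, $K_-$ and the two endpoints. Consider a trajectory entering a piece within $\e$ of $J$ in position and direction. We claim that, as $\e\to0$, it leaves within $o(1)$ of $J$ in position and direction, and contributes $o(1)$ to the sum.

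On a piece containing an endpoint there is a single, almost perpendicular reflection, and the claim is clear. Consider a piece meeting $K_-$; the case of $K_+$ is symmetric. The nearby boundary lies in $\{x_2\le0\}$ and every reflection turns the trajectory upward. So its slope stays above $-C\e$, and reflections occur only where $-C\e\le x_2\le0$. At such points $\Gamma$ has slope $o(1)$. By the reflection law every outgoing slope is at most $o(1)$. Hence the total turning, which is $2\sum\vartheta_j$ over this piece, is $o(1)$.

This proves the claim. A trajectory of length $L$ crosses a bounded number of pieces, so it suffices to start close enough to $J$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{th1}(ii)]
Take the trajectory of Lemma \ref{bill}, with arclength $t\in[0,L]$. On its $j$th leg, with direction $\xi_j$, place a beam $u_j$ of the form \eqref{beam} with flux one. Cut it off outside a thin neighbourhood of the leg. By transversality the cut-off error in $\overline\Omega$ is exponentially small.

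At each reflection, add a real number to $W$ so that the two phases agree on $\Gamma$ to second order, and multiply $A$ by $\pm1$. This preserves the flux. Near the reflection point, in $L^2(\Gamma)$,
$$
h\nabla(u_j+u_{j+1})=i(\xi_j\pm\xi_{j+1})u_j+o(1),\qquad\|u_j\|_\Gamma^2\to1/\sin\vartheta_j.
$$
Choose the sign so that $|\xi_j\pm\xi_{j+1}|=2\min\{\sin\vartheta_j,\cos\vartheta_j\}$.

Fix a real $\varphi\in C_c^\infty(0,1)$ with $\int\varphi^2=1$, and put $u=\sum_j\varphi(t/L)u_j$. For fixed $L$ and $h\to0$, we have $\|h\nabla u\|=\|u\|+o(1)$ and $\|u\|_{1,\Sigma}=O(h^{1/4})$. If the semigroup were exponentially stable, $M$ would be bounded. Lemma \ref{low} would then give
\begin{equation}\label{obs}
\|u\|^2\le C\big(h^{-2}\|Pu\|^2+\|h\nabla u\|_\Gamma^2\big)+o(1),
\end{equation}
with $C$ independent of $L$.

Expand the three squared norms, over legs in $\Omega$ and over reflections on $\Gamma$. The diagonal terms tend to $L$, to $4L^{-1}\int\varphi'^2$, and to at most $4\max\varphi^2$, respectively. Cross terms tend to zero unless the trajectory repeats a leg in the same direction. In that case they equal a constant times $e^{il/h}$, with $l\ne0$, up to $o(1)$. Averaging \eqref{obs} over $1/h$ in long intervals removes these terms and gives $L\le C(1+1/L)$. This is false for large $L$.
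\end{proof}

\subsection{The cases of the ellipse and the disc}

\begin{proof}[Proof of optimality in Theorem \ref{th2}(i)]
Let $\Omega=\{t^2/b^2+y^2/a^2<1\}$ with $a>b$, and put $l=(a^2-b^2)^{1/2}$. Let $u_+$ be the beam \eqref{beam} with $A=(l+it)^{-1/2}$ and $W=i/(l+it)$. The function $u={\rm Re}\,u_+$ is even in $t$, and $\|u\|\asymp\|h\nabla u\|\asymp1$.

Near $(b,0)$ the boundary is $t=b-by^2/(2a^2)+O(y^4)$, and ${\rm Re}\,W(b)=b/a^2$. So on this part of $\Gamma$, with errors in $L^2$,
$$
u_+=h^{-1/4}A(b)e^{ib/h}e^{-ly^2/(2a^2h)}+O(h),\qquad h\partial_nu_+=iu_++O(h).
$$
Let $h\to0$ through values for which $A(b)e^{ib/h}$ is real. Then
$$
h^{-1}\|Pu\|+\|h\partial_nu\|_\Gamma+\|h^2\partial_s^2u\|_\Gamma=O(h),\qquad\|h\partial_su\|_\Gamma+\|u\|_{1,\Sigma}=O(h^{1/2}).
$$
The last bound holds because the minor axis is transversal to $\Gamma$ and to $\partial Z$. Since $1-\chi(\xi)\le|\xi|$, Lemma \ref{low} shows that either $M>1/h$ or $c\le(hM)^{1/2}+hM$. Thus $M\ge c/h$, and Lemma \ref{bt} excludes every order greater than $1$.
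\end{proof}

\begin{proof}[Proof of optimality in Theorem \ref{th2}(ii)]
Let $u$ be a radial Neumann eigenfunction of the disc, with $-\Delta u=k^2u$ and $k\to\infty$. Define $h$ by $h^2k^2=1+\rho k^{-2}$, and normalize $\|u\|_1=1$. Then $\|h\nabla u\|\ge c$ and $\nabla u=0$ on $\Gamma$. By \eqref{R1}, the constant $u|_\Gamma$ is bounded.

Since $Z=\emptyset$, we have $\|T\|+\|\gamma\|/h\le C\delta$. Hence
$$
\langle v,u\rangle=k^{-2}\langle\gamma/h-\psi,\nabla u\rangle=h^{-1}k^{-2}\langle p_*,u\rangle+O(h\delta).
$$
As $Pu=-\rho k^{-2}u$, identity \eqref{dual} becomes
$$
\|h\nabla u\|^2=\rho\langle v,u\rangle-\langle T,h\nabla u\rangle+O(h\delta).
$$
By \eqref{e1}, on the right we may replace $u$ by any $H^1$ function with the same trace. We use $\Delta Y$, where $Y=u|_\Gamma\,h\,\zeta(r/\sqrt h)$, $\zeta\in C_c^\infty(\R)$ and $\zeta(t)=t^2/2$ near $0$. Then $\nabla Y\in H_0^1$, $\|\nabla Y\|\le Ch^{3/4}$ and $\|\nabla\Delta Y\|\le Ch^{-1/4}$. Testing \eqref{e2} with $\nabla Y$ gives $\langle\psi,\nabla Y\rangle=O(h^{7/4}M)$. Since $\langle v,\Delta Y\rangle=\langle\psi-\gamma/h,\nabla Y\rangle$, we conclude that
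$$
c\le C\big(h^{3/4}\delta+h^{7/4}M\big)\le C\big(h^{3/4}M^{1/2}+h^{7/4}M\big).
$$
Thus $M\ge ch^{-3/2}$, which excludes every order greater than $2/3$.
\end{proof}

\subsection{The case of bending damping}

\begin{proof}[Proof of Proposition \ref{bend}]
Suppose the resolvent of this system is bounded on $i\R$. Let $u$ run through an orthonormal basis of Dirichlet eigenfunctions, and define $h$ by $Qu=0$. Take the forcing $f=u$, ${\bf f}=0$. Then $\|v\|_1$, $\|\psi\|_1$ and $\|D^{1/2}e(\psi)\|$ are bounded. The first equation is $Qv+\kappa hp_*=hu$, so $\kappa\langle p_*,u\rangle=1$.

Outside any neighbourhood of $Z$ we have $p_*=O(h)$ in $L^2$. In the interior of $Z$ we have $Pp_*=\kappa h^2\dv\gamma$. As in \eqref{sep}, it follows that $\langle p_*,\zeta u\rangle\to0$ for every smooth $\zeta$ supported there. Hence $\liminf\|u\|_{\cal V}\ge c$ for every neighbourhood ${\cal V}$ of $\partial Z$, with $c$ independent of ${\cal V}$. By the local Weyl law, the Ces\`aro means of $\|u\|_{\cal V}^2$ tend to $|{\cal V}|/|\Omega|$ for smooth ${\cal V}$. A thin ${\cal V}$ gives a contradiction.
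\end{proof}

\section{Conclusion}

Under \eqref{H1}--\eqref{H2}, the results for a single Kelvin--Voigt damping are as follows.
\begin{center}\small
\begin{tabular}{|c|c|c|l|}\hline
damping&$\Omega$&$\alpha$&decay\\\hline
shear&no double normal&$\alpha\ge1$&exponential\\
shear&no double normal&$0\le\alpha<1$&at least $t^{-1/(1-\alpha)}$\\
shear&has a double normal&$\alpha\ge0$&not exponential\\
shear&satisfies \eqref{G}&$\alpha\ge0$&at least $t^{-1}$, optimal in this class\\
shear&arbitrary&$\alpha\ge0$&at least $t^{-2/3}$, optimal for a fully damped disc\\\hline
bending&arbitrary&$\alpha\ge0$&not exponential\\\hline
\end{tabular}
\end{center}

We have not determined the exact rate for each individual plate with a double normal, nor whether the order $1/(1-\alpha)$ is optimal. Damping that does not surround the whole boundary, other boundary conditions, and equality of the speeds in \eqref{H1} are not treated here.

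\begin{thebibliography}{99}\small
\bibitem{Ag} S. Agmon, Spectral properties of Schr\"odinger operators and scattering theory, Ann. Scuola Norm. Sup. Pisa 2 (1975), 151--218.
\bibitem{BG} V. Benci and F. Giannoni, Periodic bounce trajectories with a low number of bounce points, Ann. Inst. H. Poincar\'e Anal. Non Lin\'eaire 6 (1989), 73--93.
\bibitem{Be} C. A. Berenstein, An inverse spectral theorem and its relation to the Pompeiu problem, J. Analyse Math. 37 (1980), 128--144.
\bibitem{BT} A. Borichev and Y. Tomilov, Optimal polynomial decay of functions and operator semigroups, Math. Ann. 347 (2010), 455--478.
\bibitem{BL} N. Burq and G. Lebeau, Mesures de d\'efaut de compacit\'e, application au syst\`eme de Lam\'e, Ann. Sci. \'Ecole Norm. Sup. 34 (2001), 817--870.
\bibitem{BS} N. Burq and C. Sun, Decay for the Kelvin--Voigt damped wave equation: piecewise smooth damping, J. London Math. Soc. 106 (2022); arXiv:2007.12994.
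\bibitem{CFS} I. P. Cornfeld, S. V. Fomin and Ya. G. Sinai, Ergodic Theory, Springer, 1982.
\bibitem{Du} T. Duyckaerts, Stabilization of the linear system of magnetoelasticity, arXiv:math/0407257.
\bibitem{FS} H. D. Fern\'andez Sare, On the stability of Mindlin--Timoshenko plates, Quart. Appl. Math. 67 (2009), 249--263.
\bibitem{GL} P. G\'erard and \'E. Leichtnam, Ergodic properties of eigenfunctions for the Dirichlet problem, Duke Math. J. 71 (1993), 559--607.
\bibitem{WG} M. Ghader and A. Wehbe, A transmission problem for the Timoshenko system with one local Kelvin--Voigt damping and non-smooth coefficient at the interface, arXiv:2005.12756.
\bibitem{JMR} M. A. Jorge Silva, T. F. Ma and J. E. Mu\~noz Rivera, Mindlin--Timoshenko systems with Kelvin--Voigt: analyticity and optimal decay rates, J. Math. Anal. Appl. 417 (2014), 164--179.
\bibitem{LeZu} G. Lebeau and E. Zuazua, Decay rates for the three-dimensional linear system of thermoelasticity, Arch. Ration. Mech. Anal. 148 (1999), 179--231.
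\bibitem{LR} K. Liu and B. Rao, Exponential stability for the wave equations with local Kelvin--Voigt damping, Z. Angew. Math. Phys. 57 (2006), 419--432.
\bibitem{LZ} R. Liu and Q. Zhang, Stability of the Timoshenko beam equation with one weakly degenerate local Kelvin--Voigt damping, arXiv:2604.01809.
\bibitem{LZ18} Z. Liu and Q. Zhang, Stability and regularity of solution to the Timoshenko beam equation with local Kelvin--Voigt damping, SIAM J. Control Optim. 56 (2018), 3919--3947.
\bibitem{MR} A. Malacarne and J. E. Mu\~noz Rivera, Lack of exponential stability to Timoshenko system with viscoelastic Kelvin--Voigt type, Z. Angew. Math. Phys. 67 (2016), article 67.
\bibitem{Pr} J. Pr\"uss, On the spectrum of $C_0$-semigroups, Trans. Amer. Math. Soc. 284 (1984), 847--857.
\bibitem{Ra} J. Ralston, Gaussian beams and the propagation of singularities, in Studies in Partial Differential Equations, MAA Stud. Math. 23, 1982, 206--248.
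\bibitem{Zw} M. Zworski, Semiclassical Analysis, Amer. Math. Soc., 2012.
\end{thebibliography}

\end{document}
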